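# Which Priors Admit Information-Theoretic Confidence Bounds?

Claude

*Autonomous unpublished manuscript*

## Abstract

An information-theoretic confidence bound controls the error in an action's estimated reward by a multiple of the square root of its one-step information gain. Such bounds have been established for conjugate priors. We determine when they hold under arbitrary correlated priors, for Gaussian outcomes with bounded means and Bernoulli outcomes with means bounded away from 0 and 1. The multiple needed for confidence $1-\delta$ is either $O(\log(1/\delta))$ or of order $\delta^{-1/2}$, the Chebyshev rate. The first case occurs exactly when information gain never exceeds a constant divided by an observation count. With Gaussian outcomes, a model class carries such a prior if and only if it is convex. Linear bandits with i.i.d. coefficients admit dimension-free logarithmic bounds if and only if the coefficient law is log-concave. We also derive consequences for the regret of Thompson sampling and optimistic algorithms.

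## 1 Introduction

An agent that learns from its own actions faces two questions about each action: how wrong its estimate of the reward could be, and how much it would learn by trying the action once more. The first determines what it stands to lose by not exploring. The second determines what exploration delivers.

Lu and Van Roy [1] link these questions through information-theoretic confidence bounds, whose width is the square root of one-step information gain times a logarithmic factor. When such a bound holds, the regret of Thompson sampling and of an optimistic algorithm is controlled by the information gathered about the environment, with only logarithmic dependence on the number of actions. The bound makes no reference to a parametric form, but their examples all use Gaussian, Beta or Dirichlet priors.

We ask which priors make the bound true. One might expect the answer to be that information gain must be large enough. We show that the exact condition is an *upper* bound: information gain is a valid confidence width if and only if it is always $O(1/N)$, where $N$ counts observations of the action. To see why, suppose the posterior hides a heavy tail. Data consistent with that tail eventually bring it level with the bulk, and the agent then learns a great deal from one more observation despite having made many. When the condition fails, some posterior is nearly supported on two points, and Chebyshev's inequality is tight up to a constant at every small confidence level.

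The closest earlier results are sufficient conditions. Besides [1], these include the Gaussian process bounds of Srinivas et al. [2]. Log-concave priors can be handled with classical tail inequalities [3], and Zhu et al. [4] analyze Thompson sampling under strongly log-concave priors. For general priors, Sorg et al. [5] build variance bonuses from Chebyshev's inequality, and the information ratio bounds of [6, 7] grow polynomially with the size of the problem. We locate the boundary between these two kinds of guarantee, and know of no earlier necessary condition. Bellemare et al. [8] bound information gain by an inverse *pseudo*-count, whereas our condition involves actual counts.

Our proofs are also related to work in convex geometry and probability. Covariance bounds that hold under all exponential tilts are used in [9, 10] to prove concentration at the scale of the assumed bound. We need concentration at the scale of each posterior's own variance, which may be far smaller. The step from third moments to exponential tails is the usual self-concordance argument, as in [11]. Our converse rests on the near-equality case of Pearson's moment inequality [12], and our linear bandit example is a Curie–Weiss model [13].

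## 2 Problem formulation

Let $\mathcal A$ be a set of $K$ actions and $J$ a compact interval. The vector of mean rewards $\theta=(\theta_a)_{a\in\mathcal A}$ has an arbitrary prior on $J^K$. In period $\ell$, the agent selects $A_\ell$ and observes $Y_{\ell,A_\ell}$. Outcomes are independent given $\theta$.

**Assumption 1.** One of the following holds.

- (G) $Y_{\ell,a}\sim N(\theta_a,\sigma_w^2)$.
- (B) $Y_{\ell,a}\sim\mathrm{Bernoulli}(\theta_a)$ and $J\subset(0,1)$.

The positive constants $c$ and $C$ depend only on $J$ and $\sigma_w$, and may change from line to line. They never depend on $K$ or the prior.

A *history* $\mathcal H_\ell$ is any sequence of $\ell-1$ actions and outcomes. We write $\mathbb P_\ell$, $\mathbb E_\ell$ and $I_\ell$ for probability, expectation and mutual information under the posterior given by Bayes' formula. With $A^*$ an optimal action, let $\Delta_\ell=\theta_{A^*}-\theta_{A_\ell}$ and $\mathrm{Regret}(L)=\sum_{\ell\le L}\Delta_\ell$.

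**Definition 1.** The *width* $\Gamma(\delta)$ of a prior is the smallest $\Gamma\ge0$ such that, for every history and action,
$$\mathbb P_\ell\Big(|\theta_a-\mathbb E_\ell\theta_a|>\Gamma\sqrt{I_\ell(\theta;Y_{\ell,a})}\Big)\le\delta .$$

The width needed to cover all actions simultaneously, as in [1], lies between $\Gamma(\delta)$ and $\Gamma(\delta/K)$.

**Definition 2.** Under (G), let $N_\ell(a)$ be the number of past observations of $a$. Under (B), let it be the smaller of the numbers of successes and failures of $a$. The *count ratio* of a prior is
$$\rho=\sup\ N_\ell(a)\,I_\ell(\theta;Y_{\ell,a}),$$
where the supremum is over all histories and actions. The prior is *regular* if $\rho<\infty$.

## 3 Preliminaries

### 3.1 Likelihoods and information gain

For $x,y\in J$, let $D(y,x)$ be the Kullback–Leibler divergence between the outcome laws with means $y$ and $x$. A *weight* is a likelihood function with fractional counts allowed. Up to a constant factor, it has one of the forms

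- (G) $w(x)=\exp(hx-tx^2/2\sigma_w^2)$ with $h\in\mathbb R$ and $t\ge0$, with count $N(w)=t$;
- (B) $w(x)=x^s(1-x)^f$ with $s,f\ge0$, with count $N(w)=\min(s,f)$.

Products of weights are weights, and $N(ww')\ge N(w)$. We write $w\nu$ for the probability law proportional to $w(x)\nu(dx)$.

There is a constant $\kappa\ge1$, depending only on $J$ and $\sigma_w$, for which the following facts hold.

- **(F1)** $1/\kappa\le\partial_x^2D(y,x)\le\kappa$. Hence $(x-y)^2/2\kappa\le D(y,x)\le\kappa(x-y)^2/2$.
- **(F2)** For $y\in J$ and $t\ge0$, $e^{-tD(y,\cdot)}$ is a weight with count at least $t/\kappa$.
- **(F3)** For each weight $w$, some actual sequence of outcomes has likelihood proportional to a weight $\bar w$ with $N(\bar w)\ge N(w)$ and $1/\kappa\le\bar w/w\le1$ on $J$.
- **(F4)** There are functions $g_\pm$ with $1\le\pm g_\pm'\le\kappa$ such that $e^{sg_\pm}$ is a weight for all $s\ge0$.
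- **(F5)** If $v$ is the posterior variance of $\theta_a$, then $v/\kappa\le I_\ell(\theta;Y_{\ell,a})\le\kappa v$.

The first two are direct calculations. For (F3), replace $t$ by $\lfloor t\rfloor+1$, or round $s$ and $f$ up. For (F4), take $\pm x$ under (G), and $\log x$ and $\log(1-x)$ under (B).

For (F5), information gain is at most $\mathbb E_\ell D(\theta_a,\mathbb E_\ell\theta_a)$. Under (B), it is at least $2v$ by Pinsker's inequality. Under (G), the predictive law is sub-Gaussian with variance proxy $\sigma_w^2+|J|^2/4$, so the Donsker–Varadhan inequality gives the lower bound $v/(2\sigma_w^2+|J|^2/2)$.

### 3.2 The family of posterior marginals

A *base law* is the posterior law of some $\theta_a$ after a history that does not contain $a$. Let $\mathcal F$ consist of all laws $w\nu$ with $w$ a weight and $\nu$ a base law. This family contains every posterior marginal and is closed under weighting.

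By (F3), each member of $\mathcal F$ has density between $1/\kappa$ and $\kappa$ with respect to an actual posterior marginal. Their variances therefore agree within a factor $\kappa$. Together with (F5), this gives
$$N(w)\,\mathrm{Var}(w\nu)\le\kappa^2\rho\qquad\text{for all }\nu\in\mathcal F\text{ and all weights }w.\tag{1}$$

When discussing a law $\nu$, we let $X\sim\nu$ and write $m$ and $v$ for its mean and variance.

### 3.3 Algorithms

Thompson sampling selects $a$ with probability $\mathbb P_\ell(A^*=a)$. The upper confidence bound (UCB) algorithm of [1] maximizes
$$U_\ell(a)=\mathbb E_\ell\theta_a+\Gamma_\ell\sqrt{I_\ell(\theta;Y_{\ell,a})}.$$

As shown in [1, Section 4], if an algorithm satisfies
$$\mathbb E_\ell[\Delta_\ell]\le\Gamma\sqrt{I_\ell(\theta;A_\ell,Y_{\ell,A_\ell})}+\epsilon\tag{2}$$
in every period, then $\mathbb E[\mathrm{Regret}(L)]\le\Gamma\sqrt{L\,I(\theta;\mathcal H_{L+1})}+\epsilon L$.

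## 4 A dichotomy for information-theoretic confidence bounds

By (F5) and Chebyshev's inequality, every prior has $\Gamma(\delta)\le\sqrt{\kappa/\delta}$. Our main result determines when this can be improved.

**Theorem 1.** *Under Assumption 1, every prior satisfies*

*(a) $\Gamma(\delta)\le Ce^{C\rho}\log(2/\delta)$ for all $\delta\in(0,1)$;*

*(b) $\Gamma(\delta)\ge c/\sqrt\delta$ for all $\delta>0$ with $C/\rho\le\delta\le c$.*

*In particular, regular priors have width $O(\log(1/\delta))$, and all other priors have width $\Theta(\delta^{-1/2})$.*

No prior has an intermediate width such as $\delta^{-1/4}$ or $\log^2(1/\delta)$. Moreover, beating $c/\sqrt{\delta_0}$ at a single level $\delta_0\le c$ forces $\rho\le C/\delta_0$, and hence a logarithmic width at every level.

Part (a) follows from two lemmas. All proofs are in the appendix.

**Lemma 2.** *If $N(w)\mathrm{Var}(w\nu)\le V$ for every weight $w$, then $\mathbb E|X-m|^3\le Ce^{CV}v^{3/2}$.*

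The proof weights $\nu$ toward a point in its tail until the tail and the bulk have equal mass.

**Lemma 3.** *Suppose that $S\ge1$ and that $\mathbb E|X-m|^3\le Sv^{3/2}$ for every law in $\mathcal F$. Then every law in $\mathcal F$ satisfies $\mathbb P(|X-m|>u\sqrt v)\le6e^{-u/(2\kappa S)}$ for all $u\ge0$.*

For part (b), let $Q$ be the monic quadratic with $\mathbb E[Q(X)]=\mathbb E[XQ(X)]=0$. The *Pearson gap* of a nondegenerate law is
$$\mathcal P(\nu)=\mathbb E[Q(X)^2]/v^2=\text{kurtosis}-\text{skewness}^2-1.$$
It vanishes exactly for two-point laws.

**Lemma 4.** *Let $\nu$ be nondegenerate and $w$ a weight with $N(w)>0$. Then some weight $w'$ satisfies*
$$\mathcal P(w'\nu)\le\frac{2\kappa}{N(w)\mathrm{Var}(w\nu)}.$$

The proof removes observations continuously while holding the mean fixed. Precision then falls at a rate governed by the Pearson gap, and it cannot fall below zero. Once a law is close to two points, further data can set their relative mass.

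**Lemma 5.** *Let $0<\eta\le p\le1/(2\kappa)$, and suppose that $\rho\ge C/\eta$. Then there are a history, an action $a$, and points $x_1<x_2=x_1+r$ such that, with $\hat\theta_a$ the point of $\{x_1,x_2\}$ nearer to $\theta_a$,*
$$p\le\mathbb P_\ell(\hat\theta_a=x_2)\le\kappa^2p,\qquad\mathbb E_\ell(\theta_a-\hat\theta_a)^2\le\eta r^2 .$$
*Consequently, $\mathbb E_\ell(\theta_a-x_1)^2\le4\kappa^2pr^2$.*

Theorem 1 extends the regret bounds of [1] to every regular prior.

**Proposition 6.** *Let $\gamma=Ce^{C\rho}$ be the factor in Theorem 1(a). Thompson sampling satisfies (2) with $\Gamma=\gamma\log(2eK)$ and $\epsilon=0$. UCB with $\Gamma_\ell=\gamma\log(2KL)$ satisfies (2) with that coefficient and $\epsilon=|J|/L$.*

## 5 Examples

### 5.1 Structured bandits

A model class is a nonempty compact set $\Theta\subset J^K$ of mean reward vectors. We first ask which classes admit the method under some prior with full support.

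**Proposition 7.** *Every log-concave prior has $\rho\le C$. Under (G), a model class is the support of a regular prior if and only if it is convex.*

Finite classes with at least two models, and nonconvex classes of sparse vectors or low-rank matrices, therefore have width $\Theta(\delta^{-1/2})$ under every prior with full support.

Regular priors can nevertheless be far from log-concave.

**Proposition 8.** *Suppose that, for each $a$, the conditional law $\nu$ of $\theta_a$ given the other coordinates almost surely satisfies*
$$\nu(T')\le M(|T'|/|T|)^b\,\nu(T)$$
*for all closed intervals $T\subset T'\subset J$ of positive length. Then $\rho\le C\log(C_bM)$, where $C_b$ depends only on $b$.*

This covers every Markov random field whose conditional densities on $J$ are bounded above and away from zero, however many modes it has.

It also shows that the exponential factor in Theorem 1(a) is needed. Under (G) with $J=[0,1]$, take one action with a $\mathrm{Beta}(k,1)$ prior, $k\le1/3$. Proposition 8 applies with $M=1/k$ and $b=1$, so $\rho\le C\log(1/k)$. The prior has mean at most $1/4$, variance at most $k$, and mass at least $k/2$ above $1/2$. Hence $\Gamma(k/3)\ge c/\sqrt k$.

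### 5.2 Linear bandits

Assume (G) with $J=[-1,1]$. Let $\theta_a=a^\top\beta$, where $\beta_1,\dots,\beta_d$ are i.i.d. with a fixed law $\nu$ on $[0,1]$. For Gaussian priors, the width in [1] does not depend on $d$. The next result identifies the bounded coefficient laws that share this property.

**Proposition 9.** *If $\nu$ is log-concave, then $\Gamma(\delta)\le C\log(2/\delta)$ for every $d$ and every action set with means in $J$. Otherwise, there is $c_\nu>0$ such that, for all large $d$, a set of $d+1$ actions has $\rho\ge c_\nu d$ and $\Gamma(1/d)\ge c_\nu\sqrt d$.*

Any fixed departure from log-concavity thus raises the width at level $1/d$ from logarithmic to polynomial in $d$.

### 5.3 Independent arms

Inequality (2) could in principle hold even where confidence bounds fail. For i.i.d. arms, it obeys the same dichotomy. The count ratio here depends only on the common law of the arms.

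**Proposition 10.** *Let the $K$ mean rewards be i.i.d. with law $\nu$. If $\nu$ is regular, Thompson sampling satisfies (2) with $\epsilon=0$ and $\Gamma=O_\nu(\log K)$. Otherwise, for every $K\ge C$, there is a history after which no algorithm satisfies (2) with $\epsilon=0$ and $\Gamma<c\sqrt K$.*

Thompson sampling always attains $\Gamma=C\sqrt K$ [6]. So the optimal information ratio with respect to $\theta$, taken at the worst history, is either $O(\log^2K)$ or $\Theta(K)$.

The lower bounds so far concern worst-case histories. The next one concerns Bayesian regret from the first period.

**Proposition 11.** *Assume (G) with $J=[0,1]$ and $\sigma_w=1$. Let $K\ge3$ and $L\ge\max(K^2,10^6)$. There is a prior with independent arms under which UCB has*
$$\mathbb E[\mathrm{Regret}(L)]\ge c(KL)^{2/3}$$
*for every deterministic nondecreasing schedule $\Gamma_\ell\ge0$. A suitable constant schedule achieves $C(KL)^{2/3}\log^{1/3}L$ under every prior.*

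By comparison, Thompson sampling has regret $O(\sqrt{KL\log K})$ under every prior [6]. Tuning the schedule to the prior does not close this gap.

### 5.4 Tabular MDPs

Now let $a$ index state-action pairs, and let $\theta_a$ be a transition distribution over $n$ states with all entries at least $\alpha>0$. The prior may correlate the rows arbitrarily. A history is any finite collection of observed transitions, and $N_\ell(a)$ is the smallest of the $n$ next-state counts at $a$.

Define $\Gamma(\delta)$ using the error $\|\theta_a-\mathbb E_\ell\theta_a\|_1$, and define $\rho$ as before. Constants here depend on $n$ and $\alpha$.

**Proposition 12.** *For every prior, either $\Gamma(\delta)=O(\log(1/\delta))$ or $\Gamma(\delta)\ge c/\sqrt\delta$ for all $\delta\le c$. Moreover, $\Gamma(\delta)\le Ce^{C\rho}\log(2/\delta)$.*

For $n\ge3$, we do not claim that regularity is necessary.

## 6 Conclusion

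For Gaussian and Bernoulli outcomes under Assumption 1, information gain is a logarithmic confidence width exactly when it is dominated by an inverse count. Otherwise it does no better than Chebyshev's inequality. With Gaussian outcomes, the criterion forces convexity of the model class, and its dimension-free form forces log-concavity of i.i.d. coefficient priors. It remains open to find an exact criterion for vector outcomes with constants independent of the number of states. It would also be useful to have a version restricted to the histories that a given algorithm is likely to generate.

## A Proofs for Section 4

**Proof of Lemma 2.** Assume $v>0$. The function $s\mapsto s^4\,\mathbb P(|X-m|\ge s)$ is upper semicontinuous and vanishes for large $s$, so it has a maximizer $r>0$. With $q=\mathbb P(|X-m|\ge r)$,
$$\mathbb P(|X-m|\ge s)\le q(r/s)^4\qquad\text{for all }s>0.\tag{3}$$
Integrating this tail and using $qr^2\le v$ gives
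$$\mathbb E|X-m|^3\le rv+4qr^3\le5q^{-1/2}v^{3/2}.\tag{4}$$
It suffices to show that $q\ge ce^{-CV}$, and we may assume $q\le1/162$.

By (3), the shell $\{r\le|x-m|\le2r\}$ has mass at least $15q/16$. Take the heavier of its two intervals and repeatedly pass to the heavier closed half. The limit point $y$ lies in the shell and in the support of $\nu$, and
$$\mathbb P(|X-y|\le u)\ge\frac{qu}{5r}\qquad\text{for }0<u\le r.$$

Let $E_0=\{|x-m|<r/3\}$ and $E_1=\{|x-y|<r/3\}$, and let $E_2$ be the rest of $J$. The sets $E_0$ and $E_1$ are at least $r/3$ apart, and $\nu(E_0^c)\le81q$. Put $w_\tau=\exp(-\tau D(y,\cdot)/r^2)$ and $Z_i=\int_{E_i}w_\tau\,d\nu$. By (F1),
$$\tfrac12e^{-3\kappa\tau}\le Z_0\le e^{-2\tau/(9\kappa)},\qquad Z_1\le81q,\qquad Z_2\le81q\,e^{-\tau/(18\kappa)}.$$
Taking $u=r/\sqrt\tau$ also gives
$$Z_1\ge\frac{e^{-\kappa/2}q}{5\sqrt\tau}\qquad\text{for }\tau\ge16.$$
Thus $Z_2\le Z_1$ for all $\tau\ge\tau_0$, where $\tau_0$ depends only on $\kappa$.

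We have $Z_0\ge Z_1$ at $\tau=0$ and $Z_0<Z_1$ for large $\tau$. Choose $\tau$ with $Z_0=Z_1$. Then $q\ge e^{-3\kappa\tau}/162$.

If $\tau\ge\tau_0$, the law $w_\tau\nu$ gives mass at least $1/3$ to each of $E_0$ and $E_1$, so its variance is at least $r^2/81$. By (F2), $N(w_\tau)\ge\tau/(\kappa r^2)$, and the hypothesis yields $\tau\le81\kappa V$. In either case $\tau\le\tau_0+81\kappa V$, which proves the bound on $q$. ∎

**Proof of Lemma 3.** Fix a nondegenerate $\nu\in\mathcal F$ and $g\in\{g_+,g_-\}$. For $s\ge0$, the law $e^{sg}\nu$ belongs to $\mathcal F$. Denote its mean and variance by $m_s$ and $v_s$. Differentiation gives
$$\frac{dv_s}{ds}=\mathbb E_s\big[((X-m_s)^2-v_s)(g(X)-g(m_s))\big]\le2\kappa Sv_s^{3/2}.$$
Hence $v_s^{-1/2}\ge v^{-1/2}-\kappa Ss$, and $v_s\le4v$ for $s\le s_0:=1/(2\kappa S\sqrt v)$.

Let $\psi(s)=\log\mathbb Ee^{s(g(X)-g(m))}$. Then $\psi'(0)\le\kappa\sqrt v$, and $\psi''(s)\le\kappa^2v_s\le4\kappa^2v$ on $[0,s_0]$. It follows that $\psi(s_0)\le1$.

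If $|X-m|>u\sqrt v$, then $g(X)-g(m)>u\sqrt v$ for one of the two choices of $g$. Markov's inequality bounds the probability of this event by $2e\cdot e^{-u/(2\kappa S)}$. ∎

**Proof of Theorem 1(a).** By (1), Lemma 2 applies to every law in $\mathcal F$ with $V=\kappa^2\rho$. Lemma 3 and (F5) give the result. ∎

We next record two properties of $Q$. Since $Q(m)=-v<0$, we can write $Q(x)=(x-x_1)(x-x_2)$ with $x_1<m<x_2$. Orthogonality gives $\mathbb E[(X-x_1)^2(X-x_2)]=0$, so $x_2$ is a weighted average of $X$ and lies in $J$. The same holds for $x_1$.

Also,
$$\mathbb E[Q(X)\phi(X)]\ge0\qquad\text{for every convex }\phi\text{ on }J.\tag{5}$$
Indeed, subtracting from $\phi$ the line that agrees with it at $x_1$ and $x_2$ leaves the expectation unchanged and makes the integrand nonnegative.

**Proof of Lemma 4.** For any nondegenerate law on $J$, the map $y\mapsto\mathrm{Cov}(X,D(y,X))$ is affine. It is positive at the left endpoint of $J$, where $D(y,\cdot)$ is increasing, and negative at the right endpoint. It therefore has a unique zero in $J$.

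Let $N=N(w)$. Define $w_u$ for $0\le u\le N$ by $w_0=w$ and
$$\text{(G)}\quad\dot t=-1,\ \ \dot h=-y_u/\sigma_w^2;\qquad\qquad\text{(B)}\quad\dot s=-y_u,\ \ \dot f=-(1-y_u),$$
where $y_u$ is the zero associated with $w_u\nu$. The right-hand sides are bounded smooth functions of the two real parameters, so a solution exists. Each of $t,s,f$ decreases at rate at most 1, so $w_u$ remains a weight.

By construction, $\partial_u\log w_u(x)$ equals $D(y_u,x)$ up to a term independent of $x$. The mean $m$ is therefore constant along the path, and the variance $v_u$ satisfies
$$\dot v_u=\mathrm{Cov}_u\big((X-m)^2,D(y_u,X)\big)=\mathbb E_u[Q_u(X)D(y_u,X)].$$
The second equality holds because $(x-m)^2-Q_u(x)$ is affine and $D(y_u,X)$ is uncorrelated with $X$.

By (F1), $D(y_u,x)-x^2/2\kappa$ is convex. Inequality (5) gives
$$\dot v_u\ge\frac{\mathbb E_u[Q_u(X)X^2]}{2\kappa}=\frac{\mathcal P(w_u\nu)\,v_u^2}{2\kappa}.$$
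Integrating,
$$\frac1{v_0}\ge\frac1{v_0}-\frac1{v_N}\ge\frac N{2\kappa}\min_{0\le u\le N}\mathcal P(w_u\nu).\qquad∎$$

**Proof of Lemma 5.** Let $\varepsilon=\eta/(384\kappa^2)$. If $C$ is large enough, (F5) gives a history and an action for which the count times the posterior variance is at least $2\kappa/\varepsilon$. Lemma 4, applied to the corresponding base law, gives $\nu\in\mathcal F$ with $\mathcal P(\nu)\le\varepsilon$.

Let $x_1<x_2$ be the roots of its quadratic $Q$, and let $r=x_2-x_1$. Write $m=\pi_1x_1+\pi_2x_2$ with $\pi_1+\pi_2=1$, so that $v=-Q(m)=\pi_1\pi_2r^2$. Let $\hat X$ be the root nearer to $X$, and let $\xi=|X-\hat X|$. Since $|Q(X)|\ge\xi r/2$,
$$\mathbb E\xi^2\le4\varepsilon\pi_1^2\pi_2^2r^2 .$$

Fix $i\in\{1,2\}$. As $\varepsilon\le1/64$,
$$|\mathbb P(\hat X=x_i)-\pi_i|=|\mathbb E\hat X-m|/r\le\pi_i/4.$$
Markov's inequality gives $\mathbb P(\xi^2>16\varepsilon\pi_ir^2)\le\pi_i/4$. Therefore
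$$\mathbb P\big((X-x_i)^2\le16\varepsilon\pi_ir^2\big)\ge\pi_i/2.$$

Weight $\nu$ by $e^{-tD(x_i,\cdot)}\le1$, where $0\le t\le t_i:=1/(8\kappa\varepsilon\pi_ir^2)$. By (F1), the normalizing constant is at least $\pi_i/(2e)\ge\pi_i/6$. Every law on this path thus has $\mathbb E\xi^2\le24\varepsilon r^2$. At $t=t_i$,
$$\mathbb P(\hat X\ne x_i)\le\frac6{\pi_i}\exp\Big(-\frac1{64\kappa^2\varepsilon\pi_i}\Big)\le384\kappa^2\varepsilon=\eta.$$

The paths for $i=1,2$ meet at $t=0$. By continuity, $\mathbb P(\hat X=x_2)$ takes every value in $[\eta,1-\eta]$ along them. Choose the value $\kappa p$ and pass to an actual posterior using (F3). Probabilities and nonnegative expectations change by a factor of at most $\kappa$, which proves the two displayed claims. Finally,
$$\mathbb E_\ell(\theta_a-x_1)^2\le2(\kappa^2p+\eta)r^2\le4\kappa^2pr^2.\qquad∎$$

**Proof of Theorem 1(b).** Let $\delta\le1/(128\kappa^2)$, and apply Lemma 5 with $p=2\delta$ and $\eta=\delta/32$. Then
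$$\mathbb P_\ell(\theta_a\ge x_2-r/4)\ge2\delta-16\eta>\delta.$$
Also $\mathbb E_\ell(\theta_a-x_1)^2\le8\kappa^2\delta r^2$. Hence $\mathbb E_\ell\theta_a\le x_1+r/4$ and $I_\ell(\theta;Y_{\ell,a})\le8\kappa^3\delta r^2$. An error of at least $r/2$ has probability greater than $\delta$, so $\Gamma(\delta)\ge(32\kappa^3\delta)^{-1/2}$. ∎

**Proof of Proposition 6.** Write $I_a=I_\ell(\theta;Y_{\ell,a})$ and $p_a=\mathbb P_\ell(A^*=a)$. Theorem 1(a) gives $\mathbb P_\ell(\theta_a-\mathbb E_\ell\theta_a>u\gamma\sqrt{I_a})\le2e^{-u}$. For Thompson sampling,
$$\mathbb E_\ell[\Delta_\ell]=\sum_a\mathbb E_\ell[(\theta_a-\mathbb E_\ell\theta_a)\mathbf 1_{A^*=a}]\le\gamma\sum_a\sqrt{I_a}\int_0^\infty\min(p_a,2e^{-u})\,du.$$
The integral equals $p_a\log(2e/p_a)$. Since $\log^2$ is concave on $[e,\infty)$, we have $\sum_ap_a\log^2(2e/p_a)\le\log^2(2eK)$. The claim follows from Cauchy–Schwarz and the identity $\sum_ap_aI_a=I_\ell(\theta;A_\ell,Y_{\ell,A_\ell})$.

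For UCB with $\Gamma_\ell\ge\Gamma(\delta)$, all upper confidence bounds hold with probability at least $1-K\delta$. Thus $\mathbb E_\ell\theta_{A^*}\le\max_aU_\ell(a)+K\delta|J|$, and
$$\mathbb E_\ell[\Delta_\ell]\le\Gamma_\ell\sqrt{I_\ell(\theta;A_\ell,Y_{\ell,A_\ell})}+K\delta|J|.\tag{6}$$
Take $\delta=1/(KL)$. ∎

## B Structured bandits

We use the following classical results. Log-concave laws may be supported on affine subspaces.

- Log-concavity is preserved by products, linear maps, weak limits and weighting by log-concave functions [3].
- If $\nu$ is log-concave on $J$ and $-(\log w)''\ge t>0$, then $\mathrm{Var}(w\nu)\le1/t$ (Brascamp–Lieb; see [3]).
- If every point of $\mathbb R^K$ has a unique nearest point in a closed set, then that set is convex (Bunt–Motzkin [14]).

**Proof of Proposition 7.** Every weight satisfies $-(\log w)''\ge N(w)/\kappa$ on $J$. Under a log-concave prior, every base law is log-concave. The Brascamp–Lieb inequality and (F5) give $\rho\le\kappa^2$. In particular, the uniform law on a convex class is regular.

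Conversely, assume (G), and let $\Theta$ be the support of a regular prior. Observe every action $n$ times, with vector of sample means $y\in\mathbb R^K$. The likelihood is proportional to $\exp(-n\|\theta-y\|^2/2\sigma_w^2)$. The posterior mean $F_n(y)$ has Jacobian $n/\sigma_w^2$ times the posterior covariance. Bounding the norm of this matrix by its trace shows that $F_n$ is $\Lambda$-Lipschitz for every $n$, where $\Lambda=K\kappa\rho/\sigma_w^2$.

If $y$ has a unique nearest point $x\in\Theta$, then $F_n(y)\to x$. This holds because $\Theta$ is compact and every neighborhood of $x$ has positive prior mass.

Now let $x,x'\in\Theta$ both be nearest to some $y$. For $0<\varepsilon<1$, the points $y+\varepsilon(x-y)$ and $y+\varepsilon(x'-y)$ have unique nearest points $x$ and $x'$, respectively. Letting $n\to\infty$ gives $\|x-x'\|\le\Lambda\varepsilon\|x-x'\|$, so $x=x'$. By the Bunt–Motzkin theorem, $\Theta$ is convex. ∎

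**Proof of Proposition 8.** A base law $\nu$ is a mixture of the conditional laws, so it satisfies the same interval inequality. Let $w$ be a weight with count $N>0$. Let $z$ maximize $w$ on $J$, and normalize so that $w(z)=1$. Let $T=\{x\in J:w(x)\ge1/e\}$. Concavity and strong concavity of $\log w$ give
$$w(x)\le e^{1-|x-z|/|T|},\qquad w(x)\le e^{-N(x-z)^2/2\kappa}.$$
By the first bound,
$$\int\sqrt w\,d\nu\le\sum_{j\ge0}e^{(1-j)/2}M(2j+2)^b\,\nu(T)\le C_bM\int w\,d\nu.$$
By the second, $\mathbb E_{w\nu}\exp(N(X-z)^2/4\kappa)\le\mathbb E_{w\nu}[w^{-1/2}]\le C_bM$. Jensen's inequality yields $N\,\mathrm{Var}(w\nu)\le4\kappa\log(C_bM)$, and (F5) completes the proof. ∎

For the $\mathrm{Beta}(k,1)$ example, let $T\subset T'=[s,t]$. Then $\nu(T)\ge kt^{k-1}|T|$ and $\nu(T')=t^k-s^k\le t^{k-1}|T'|$. This verifies the hypothesis with $M=1/k$ and $b=1$.

## C Linear bandits

We use the following case of Cramér's theorem [15]. Let $\bar\beta$ be the average of $d$ bounded i.i.d. variables with mean $m$ and variance $v>0$. For small $b>0$,
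$$d^{-1}\log\mathbb P(\pm(\bar\beta-m)\ge b)\to-R_\pm(b),$$
where $R_\pm(b)\sim b^2/2v$ as $b\to0$.

**Proof of Proposition 9.** If $\nu$ is log-concave, so is the law of $\theta$. Proposition 7 and Theorem 1(a) then apply.

Suppose that $\nu$ is not log-concave. Since weak limits preserve log-concavity, there is an integer $n\ge1$ such that, with $t=n/\sigma_w^2$, the density $\varphi$ of $\nu*N(0,1/t)$ is not log-concave. Choose $y$ with $(\log\varphi)''(y)>0$. Let $\nu'$ be proportional to $e^{-t(x-y)^2/2}\nu(dx)$, with mean $m$ and variance $v$. Since $(\log\varphi)''(y)=t^2v-t$, we have $tv>1$. Fix $\varepsilon>0$ with $\lambda:=(1-\varepsilon)t>1/v$.

Take the actions $a_0=\mathbf 1/d$ and $a_i=e_i-\mathbf 1/d$ for $i=1,\dots,d$. Their means are $\bar\beta$ and $\beta_i-\bar\beta$. Observe each $a_i$, $i\ge1$, exactly $n$ times with all outcomes zero. Observe $a_0$ exactly $N=\lfloor\varepsilon nd\rfloor$ times.

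Since $\sum_i(\beta_i-\bar\beta)^2=\sum_i\beta_i^2-d\bar\beta^2$, the posterior is proportional to
$$\exp\Big(\frac{\lambda_dd}2(\bar\beta-m)^2+s\bar\beta\Big)\,\nu'^{\otimes d}(d\beta),\qquad\lambda_d=t-\frac N{d\sigma_w^2}\in[\lambda,t].$$
The outcomes of $a_0$ can be chosen to give any $s\in\mathbb R$.

Choose $b,\zeta>0$ with $\lambda b^2/2-R_\pm(b)\ge2\zeta$. Then choose $0<b'<b$ with $tb'^2\le\zeta$. At $s=0$, the center $\{|\bar\beta-m|\le b'\}$ has unnormalized mass at most $e^{\zeta d/2}$. For large $d$, each of the two tails outside the center has unnormalized mass at least $e^{\zeta d}$.

A positive $s$ decreases the ratio of the center to the upper tail, and a negative $s$ decreases its ratio to the lower tail. So for large $d$, the center has posterior probability at most $1/3$ for every $s$.

The ratio of the two tails varies continuously from $0$ to $\infty$ with $s$. When it equals 1, the posterior variance of $\bar\beta$ is at least $4b'^2/9$. Hence
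$$\rho\ge\frac{4Nb'^2}{9\kappa}\ge c_\nu d.$$
Apply Theorem 1(b) at $\delta=\max(1,C/c_\nu)/d$. Since $\Gamma$ is nonincreasing, the bound on $\Gamma(1/d)$ follows after decreasing $c_\nu$. ∎

## D Independent arms

**Proof of Proposition 10.** The regular case is Proposition 6. Otherwise, let $K\ge64\kappa^2$, and apply Lemma 5 to a single arm with $p=1/K$ and $\eta=1/(100K)$. Give every arm the resulting observations. The arms remain i.i.d., so
$$\mathbb E_\ell\max_a\theta_a\ge x_1+(1-1/e)r-\sqrt{K\eta}\,r\ge x_1+r/2.$$
Each arm has $\mathbb E_\ell(\theta_a-x_1)^2\le4\kappa^2r^2/K$. Its posterior mean is therefore at most $x_1+r/4$, and its information gain is at most $4\kappa^3r^2/K$. Every action has expected regret at least $r/4$, so (2) with $\epsilon=0$ requires $\Gamma\ge\sqrt K/(8\kappa^{3/2})$. ∎

**Proof of Proposition 11.** In this setting, information gain lies between $2v/5$ and $v/2$.

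*Upper bound.* Draw $L$ outcomes for each action in advance. Their sample means are sufficient for $\theta$, so the Gaussian channel bound gives $I(\theta;\mathcal H_{L+1})\le\frac K2\log(1+L)$. Chebyshev's inequality and (6) bound the regret with constant coefficient $\Gamma$ by
$$\Gamma\sqrt{KL\log(1+L)}+CKL/\Gamma^2.$$
Take $\Gamma=(KL/\log L)^{1/6}$.

*Lower bound.* Set
$$G=(KL)^{1/6},\qquad k=\Big\lfloor\frac{K-1}2\Big\rfloor,\qquad p=\frac1{8G^2},\qquad s=\sqrt{\frac k{2L}},\qquad g=\frac{Gs}{10}.$$
Then $G\ge10$, $k\ge K/4$, $kp\le1/8$ and $g+2s\le0.15$. Use the following independent arms:

- one safe arm with known mean $1/2$;
- $k$ risky arms, each with mean 1 with probability $p$ and mean 0 otherwise;
- $k$ decoys, each with mean uniform on $\{1/2-g,\ 1/2-g-2s\}$;
- at most one further arm with known mean 0.

Let $\ell_0=\lceil L/2\rceil$, and suppose first that $\Gamma_{\ell_0}\le G$. Up to period $\ell_0$, an untried risky arm has index at most $p+G\sqrt{p/2}<1/2$, so none is tried. With probability at least $kp/2$, one of them has mean 1. The regret is at least $Lkp/8\ge c(KL)^{2/3}$.

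Suppose instead that $\Gamma_{\ell_0}>G$. One observation of a decoy lowers its variance, in expectation, by the expected squared change in its posterior mean. By Pinsker's inequality, this is at most $2s^2$ times the information gain, and hence at most $s^4$. The expected sum of the decoy variances thus stays at least $ks^2-Ls^4=ks^2/2$.

Each decoy variance is at most $s^2$. So in every period, with probability at least $1/3$, some decoy has variance at least $s^2/4$. For $\ell\ge\ell_0$, that decoy has index at least
$$1/2-g-2s+Gs/\sqrt{10}>1/2,$$
and the safe arm is not selected.

With probability at least $7/8$, no risky arm has mean 1, in which case every arm but the safe one has regret at least $g$. The total regret is at least $(L/2)(1/3-1/8)g\ge c(KL)^{2/3}$. ∎

## E Tabular MDPs

**Proof of Proposition 12.** Let $J$ be the set of admissible rows. Write $|\cdot|$ for the Euclidean norm, which is equivalent to $\|\cdot\|_1$, and let $v=\mathbb E|X-m|^2$. Weights are now $\prod_jx_j^{s_j}$ with $s_j\ge0$ and count $\min_js_j$. The quadratic bounds in (F1) hold, as do (F2), (F3), (F5) and therefore (1).

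The proof of Lemma 2 needs one change. Restrict $\nu$ to the shell $\{r\le|x-m|\le2r\}$, and enclose the shell in a cube of side $4r$. Repeatedly pass to the heaviest of the $2^n$ closed subcubes of half the side length. The limit point $y$ lies in the shell and the support, and $\mathbb P(|X-y|\le u)\ge cq(u/r)^n$ for $u\le r$. Thus $Z_1\ge cq\tau^{-n/2}$ for $\tau\ge16$, and the remaining steps are unchanged.

In the proof of Lemma 3, use the $n$ Lipschitz functions $g_j(x)=\log x_j$. If $|x-m|>u$, then $g_j(x)-g_j(m)>u/(2n)$ for some $j$, so only the constants change. These two lemmas prove $\Gamma(\delta)\le Ce^{C\rho}\log(2/\delta)$.

By (4), the width is also logarithmic whenever the number $q$ in (3) is bounded away from zero over the nondegenerate laws in $\mathcal F$. Suppose instead that $q\to0$ along a sequence of such laws. Fix $0<p\le1/9$. Keep $E_1$ and $w_\tau$ as in Lemma 2, redefine $E_0=\{|x-m|<\sqrt p\,r\}$, and let $E_2$ be the rest of $J$. By (3),
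$$\nu(E_0^c)\le q/p^2,\qquad\int_{E_0^c}|x-m|^2\,d\nu\le2qr^2/p.$$

For small $q$, continuity gives $\tau$ with $Z_1=pZ_0$. Then $\frac p2e^{-3\kappa\tau}\le q/p^2$, so $\tau\to\infty$. On $E_2$ we have $w_\tau\le e^{-\tau/(18\kappa)}$. Therefore $E_2$ contributes $o(Z_1)$ to the unnormalized mass and $o(r^2Z_1)$ to the unnormalized second moment about $m$. For small enough $q$, the law $w_\tau\nu$ gives $E_1$ mass at least $p/2$, and its second moment about $m$ is at most $7pr^2$.

Take $p=4\kappa\delta$ and pass to an actual posterior using (F3). This posterior gives $E_1$ mass at least $2\delta$, and its second moment about $m$ is at most $C\delta r^2$. For $\delta\le c$, its mean is within $r/3$ of $m$, and hence at least $r/3$ from every point of $E_1$. Its information gain is at most $C\delta r^2$, so $\Gamma(\delta)\ge c/\sqrt\delta$. ∎
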